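# THE COST OF DUALIZING ORTHOGONALITY IN THE QUADRATIC ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao, Karisch, Rendl and Wolkowicz derive their semidefinite programming (SDP) relaxation of the quadratic assignment problem (QAP) in two Lagrangian steps. The first keeps the orthogonality constraints and gives a bound $\mu_{\mathcal L}$. The second dualizes them. We determine asymptotically the worst-case loss in the second step, measuring each bound by its distance from the mean objective value.

For QAP of order $n$ in trace form, with symmetric data matrices and an arbitrary linear term, the SDP bound is at most $(3/2+o(1))\ln n$ times as far from the mean as $\mu_{\mathcal L}$. We construct instances, with a linear term, that attain this factor even after the gangster and nonnegativity constraints are added to the SDP. The constant $3/2$ depends on the trace form: the upper bound fails for general quadratic objectives.

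**Keywords:** Quadratic assignment problem, semidefinite programming relaxations, Lagrangian duality gap, orthogonality constraints.

**Contents:** 1 Introduction · 2 Geometry of the Lagrangian · 3 Rounding to an Orthogonal Matrix · 4 Instances that Attain the Bound · 5 Concluding Remarks · A Notation

## 1 INTRODUCTION

The SDP relaxations of Zhao, Karisch, Rendl and Wolkowicz [18] underlie current exact methods for QAP, see e.g. [9]. Their derivation passes through a bound that optimizes over orthogonal matrices exactly. We ask how much could be gained by returning to that bound.

### 1.1 The Quadratic Assignment Problem

Let $A,B$ be real symmetric $n\times n$ matrices and let $C$ be any real $n\times n$ matrix. QAP in *trace form* minimizes

$$q(X):=\operatorname{trace}(AXBX^T-2CX^T)$$

over the permutation matrices. We write $\bar\mu$ for the mean of $q$ over all permutation matrices. This is the objective value at the barycenter studied in [18].

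Let $\mathcal O$ be the set of orthogonal matrices and $e$ the vector of ones. The intermediate bound of [18, (2.5)] is

$$\mu_{\mathcal L}:=\sup_{W,u_0}\ \min_{X\in\mathcal O}\Big\{q(X)+\sum_{ij}W_{ij}(X_{ij}^2-X_{ij})+u_0\big(\|Xe-e\|^2+\|X^Te-e\|^2\big)\Big\}.\tag{1.1}$$

Dualizing $XX^T=X^TX=I$ gives the basic SDP bound $\mu_{R1}\le\mu_{\mathcal L}$. The gangster constraints raise $\mu_{R1}$ to $\mu_{R2}$, and nonnegativity raises it further to $\mu_{R3}$. All these bounds are at most $\bar\mu$.

For $i=1,2,3$, let $\rho_i(n)$ be the least number such that every instance of order $n$ in trace form satisfies

$$\bar\mu-\mu_{Ri}\le\rho_i(n)\,(\bar\mu-\mu_{\mathcal L}).$$

Thus $\rho_3\le\rho_2\le\rho_1$. The comparison is unaffected by positive scaling of $q$ or by adding a constant to it.

### 1.2 Relaxations of Orthogonality Constraints

A $2\times2$ duality gap for the constraint $XX^T=I$ appears in [18, Example 2.1]. Anstreicher and Wolkowicz [3] showed that, for the objective $\operatorname{trace}AXBX^T$, the gap disappears when $X^TX=I$ is also dualized. Anstreicher [2] treated the projected version. Strong duality can fail when there is a linear term [17]. These results do not cover (1.1), which also contains the terms $W_{ij}X_{ij}^2$.

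Several approximation results are known. Nemirovski [13] and So [15] study quadratic maximization over matrices of norm at most one, where the ratio is $O(\ln n)$. Constant ratios over orthogonal matrices hold for bilinear objectives [12] and for maximizing positive semidefinite forms [7]. A guarantee of $2/3$ relative to the range of a nonsymmetric trace objective is given in [19]. Guarantees relative to the size or range of the objective may already be met by its mean, so they do not bound $\rho_i$.

For quadratic forms on $\{\pm1\}^n$, the gap measured from the mean is $\Theta(\ln n)$, see [14, 6, 1]. For matrix groups, the closest result we know is due to Watrous [16]. In dual form it gives the factor $n^2-1$ for Hermitian forms on the unitary group of order $n$. We know of no earlier estimate of the growth of $\rho_i(n)$.

### 1.3 Goals

We address three questions.

1. How much can an exact treatment of orthogonality improve the basic SDP bound?
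2. Do the gangster and nonnegativity constraints recover this loss in the worst case?
3. Does the trace form of the objective affect the answer?

### 1.4 Main Results

We prove that

$$\rho_i(n)=\Big(\frac32+o(1)\Big)\ln n,\qquad i=1,2,3.\tag{1.2}$$

The upper bound is Theorem 3.1 and the lower bound is Theorem 4.1. For general quadratic objectives the ratio can reach $(2-o(1))\ln n$ (Example 4.1). Hence no argument that ignores the form of $q$ can prove (1.2).

As in [14, 6, 13], we begin with a scaled Gaussian sample from the SDP solution. At the scale needed for (1.2), however, the sample need not have norm at most one. A fraction $\delta$ of its singular values may be too large, and they must be reduced almost without changing the Lagrangian.

We use two operations. Rows with weight more than $\kappa$ in the offending singular vectors are changed entrywise, at a cost controlled by $\sqrt n\,\delta/\kappa$. The other rows are changed spectrally, at a cost controlled by $n\kappa\delta$. Both are small when $\kappa=n^{-1/4}$ and $\delta\ll n^{-3/4}$. The Gaussian tail turns the exponent $3/4$ into the constant $3/2$. The matching instances have about $n^{1/2}$ blocks, each of order about $n^{1/4}$.

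### 1.5 Outline

Section 2 describes the Hessian of the Lagrangian and its null space. Section 3 gives the rounding procedure and the upper bound. Section 4 constructs the instances. Section 5 discusses the scope of the results.

### 1.6 Preliminaries

Put $E=ee^T$, $J=I-E/n$ and $d=n-1$. Let

$$\mathcal E=\{X:Xe=X^Te=e\},\qquad \mathcal V=\{Z:Ze=Z^Te=0\}.$$

We identify $\mathcal V$ with the operators on the $d$-dimensional space $e^\perp$. A matrix $E/n+Z$ with $Z\in\mathcal V$ lies in $\mathcal O\cap\mathcal E$ exactly when $Z$ is orthogonal on $e^\perp$.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For vectors, $\|\cdot\|$ is the Euclidean norm. The Hadamard product is $\circ$, and $I_S$ is the coordinate projection on an index set $S$. The notation $\tilde O$ hides powers of $\ln n$. Asymptotic estimates are uniform in the data but may depend on a fixed $\varepsilon\in(0,1/10)$. We take $n$ sufficiently large throughout.

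A positive semidefinite matrix with leading entry one is the moment matrix of $(1,\operatorname{vec}X)$ for some Gaussian $X$. The relaxations of [18] therefore minimize $\mathbb E\,q(X)$ over random $X\in\mathcal E$ under the following constraints.

- **R1:** $\mathbb EXX^T=\mathbb EX^TX=I$ and $\mathbb EX_{ij}^2=\mathbb EX_{ij}$.
- **R2:** in addition, the product of two different entries in a common row or column has mean zero.
- **R3:** in addition, every product of two entries has nonnegative mean.

By [18, Theorem 3.1], a uniformly random permutation matrix has mean $E/n$ and covariance $(J\otimes J)/d$.

## 2 GEOMETRY of the LAGRANGIAN

### 2.1 Fixed Multipliers

Fix $W$. For $Z\in\mathcal V$ and $X=E/n+Z$, put

$$f(Z)=q(X)+\sum_{ij}W_{ij}(X_{ij}^2-X_{ij}).$$

Let $\mu(W)$ be the minimum of $\mathbb Ef(Z)$ over random $Z\in\mathcal V$ with $\mathbb EZZ^T=\mathbb EZ^TZ=J$. This is an SDP with compact feasible set, and $\mu(W)\le\mu_{R1}$. Choose a Gaussian minimizer $M+H$ with mean $M$. Then

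$$\|M\|\le1,\qquad \mathbb EHH^T\preceq I,\qquad \mathbb EH^TH\preceq I.\tag{2.1}$$

Write $J_i=Je_ie_i^TJ$ and $\mathcal D(W)=\sum_{ij}W_{ij}\,J_j\otimes J_i$. Matrices of order $n^2$ act on $n\times n$ matrices through vec. For $P\succeq0$ we put $\|Z\|_P^2=\langle Z,PZ\rangle$.

**Lemma 2.1** *There are symmetric $\Lambda,\Lambda'\in\mathcal V$ such that*

$$P=JBJ\otimes JAJ+J\otimes\Lambda+\Lambda'\otimes J+\mathcal D(W)\succeq0\tag{2.2}$$

*and $PH=0$ almost surely. Moreover,*

$$f(Z)=\mu(W)+\|Z-M\|_P^2\quad\text{for all } Z \text{ orthogonal on } e^\perp,\tag{2.3}$$

$$\bar\mu-\mu(W)=\|M\|_P^2+\frac1d\operatorname{trace}P.\tag{2.4}$$

**Proof.** The barycenter is a Slater point, so the dual optimum is attained. Thus, for suitable $\Lambda,\Lambda'$, the polynomial

$$g(Z)=f(Z)-\mu(W)+\langle\Lambda,ZZ^T-J\rangle+\langle\Lambda',Z^TZ-J\rangle$$

is nonnegative on $\mathcal V$. Its quadratic part is given by $P$, so $P\succeq0$. We have $0=\mathbb Eg(M+H)=g(M)+\mathbb E\|H\|_P^2$. Hence $PH=0$ and $g(Z)=\|Z-M\|_P^2$, which gives (2.3). Averaging (2.3) over the permutations gives (2.4). □

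If $\bar\mu>\mu(W)$, we scale $A,C,W$ so that $\bar\mu-\mu(W)=1$. We assume this until Theorem 3.1. Then $\|M\|_P\le1$ and $\operatorname{trace}P\le n$.

### 2.2 A Normal Form for the Hessian

The terms of (2.2) can be large and cancel each other. We first remove this cancellation.

**Lemma 2.2** *There are a nonnegative matrix $\Omega$ with $\sum_{ij}\Omega_{ij}=O(n)$ and at most seven pairs of symmetric matrices $A_t,B_t\in\mathcal V$, each of nuclear norm $O(1)$, such that*

$$PZ=J(\Omega\circ Z)J+n\sum_tA_tZB_t\qquad(Z\in\mathcal V).\tag{2.5}$$

**Proof.** The numbers $Q_{ij}=\langle J_j\otimes J_i,P\rangle$ are nonnegative and sum to $\operatorname{trace}P\le n$. The Gram matrix of the $J_i$ is $J\circ J$, with inverse

$$T=\frac n{n-2}\Big(I-\frac{E}{n(n-1)}\Big).$$

So the orthogonal projection of $P$ onto the span of the $J_j\otimes J_i$ is $\mathcal D(TQT)$. This projection fixes $\mathcal D(W)$ and maps Kronecker products to Kronecker products. By (2.2), $P-\mathcal D(TQT)$ is a sum of six Kronecker products.

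The entries of $TQT$ have absolute sum $O(n)$ and are at least $-c/n$ for an absolute constant $c$. Put $\Omega=TQT+cE/n$. Since $\mathcal D(E)=J\otimes J$, the matrix $P_0=P-\mathcal D(\Omega)$ is a sum of seven Kronecker products. Also $\|P_0\|_*\le\operatorname{trace}P+\sum\Omega_{ij}=O(n)$.

By Auerbach's lemma and the Hahn–Banach theorem, the span of the second factors has a basis $A_t$ with $\|A_t\|_*=1$ and dual matrices $A_t^\sharp$ with $\|A_t^\sharp\|\le1$. Write $P_0=n\sum_tB_t\otimes A_t$. Whenever $\|Y\|\le1$,

$$n\langle Y,B_t\rangle=\langle Y\otimes A_t^\sharp,P_0\rangle\le\|P_0\|_*.$$

Therefore $\|B_t\|_*=O(1)$. □

### 2.3 The Null Space

The trivial estimate for $\sum\Omega_{ij}Z_{ij}^2$ is $O(n)\|Z\|^2$. On the null space of $P$ we gain a factor of almost $\sqrt n$, outside a fixed set of entries.

**Lemma 2.3** *There are weights $w_i,w'_j\in[1/(2n),1]$ with $\sum w_i+\sum w_j'=O(\ln n)$ such that every $Z\in\mathcal V$ with $PZ=0$ satisfies*

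$$\sum_{w_iw'_j\le n^{-3/2}}\Omega_{ij}Z_{ij}^2=\tilde O(\sqrt n)\,\|Z\|^2.\tag{2.6}$$

**Proof.** Let $N=[A_1\ A_2\ \cdots]$, and let $c\ge\|N\|_*$ be an absolute constant. For a row set $L$ put $\Gamma_L=(I_LNN^TI_L)^{1/2}$. For $i\in L$, the polar decomposition of $I_LN$ gives

$$\operatorname{trace}\Gamma_{L\setminus i}=\|I_{L\setminus i}N\|_*\le\|I_{L\setminus i}\Gamma_L^{1/2}\|_F\|\Gamma_L^{1/2}\|_F\le\operatorname{trace}\Gamma_L-\tfrac12(\Gamma_L)_{ii}.$$

Start with $L_0=\{1,\dots,n\}$. For $a=1,\dots,\lceil\log_2n\rceil$, obtain $L_a$ from $L_{a-1}$ by repeatedly deleting a row whose current diagonal entry exceeds $c2^{1-a}$. By the displayed inequality, fewer than $2^a$ rows are deleted at stage $a$.

Set $w_i=2^{-a}$ for the last $a$ with $i\in L_a$. Each value $2^{-a}$ occurs at most $2^{a+1}$ times, so $\sum w_i=O(\ln n)$. Define $L'_b$ and $w'_j$ from the $B_t$ in the same way. It suffices to bound the sum over each of the $O(\ln^2n)$ rectangles $L\times L'=L_a\times L'_b$ with $2^{-a-b}\le n^{-3/2}$.

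Assume $\|Z\|=1$, and put

$$F=I_L(\Omega\circ Z)I_{L'},\qquad \Sigma=\sum_{L\times L'}\Omega_{ij}Z_{ij}^2=\langle F,Z\rangle\le\|F\|_*.$$

Let $Q$ be the spectral projection of $\Gamma_L$ for eigenvalues at least $n^{-1/2}$, and define $Q'$ likewise for the columns. Then

$$\|(I-Q)I_LA_t\|\le n^{-1/2},\qquad\|B_tI_{L'}(I-Q')\|\le n^{-1/2}.\tag{2.7}$$

Since $Q\preceq\sqrt n\,\Gamma_L$, and similarly for $Q'$, we also have $Q_{ii}Q'_{jj}=O(n2^{-a-b})=O(n^{-1/2})$.

For any matrix $Y$ we have $Y-JYJ=EY/n+JYE/n$. This has nuclear norm at most $2n^{-1/2}\sum|Y_{ij}|$. So (2.5) and $PZ=0$ show that $\Omega\circ Z$ differs from $-n\sum_tA_tZB_t$ by a matrix of nuclear norm $O(\sqrt n)$. Together with (2.7), this yields

$$\|F-QFQ'\|_*\le\|(I-Q)F\|_*+\|F(I-Q')\|_*=O(\sqrt n).$$

Next, $\|QFQ'\|_*=\langle F,QYQ'\rangle$ for some $Y$ with $\|Y\|\le1$, and $(QYQ')_{ij}^2\le Q_{ii}Q'_{jj}$. By Cauchy–Schwarz,

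$$\|QFQ'\|_*\le\Sigma^{1/2}\Big(\sum_{ij}\Omega_{ij}Q_{ii}Q'_{jj}\Big)^{1/2}=O(n^{1/4})\,\Sigma^{1/2}.$$

Thus $\Sigma\le O(\sqrt n)+O(n^{1/4})\Sigma^{1/2}$, and so $\Sigma=O(\sqrt n)$. □

## 3 ROUNDING TO AN ORTHOGONAL MATRIX

### 3.1 Two Standard Estimates

The first estimate is the moment bound behind the noncommutative Khintchine inequality, see [8, 5].

**Lemma 3.1** *For every integer $p\ge1$, both $\mathbb E(HH^T)^p$ and $\mathbb E(H^TH)^p$ are $\preceq(2p-1)!!\,I$.*

**Proof.** Write $H=\sum_ag_aK_a$ with independent standard Gaussians $g_a$. Wick's formula gives one term for each of the $(2p-1)!!$ pairings of the $2p$ factors. Give each pair its own auxiliary tensor factor. Replace the right member of the pair by the block column of the $K_a$, and the left member by their block row, transposing the $K_a$ where required. By (2.1), the term is then a product of operators of norm at most one. □

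The second uses a positive definite function as a Hadamard multiplier, see [4]. Put $\phi(x)=\min(x,1/x)^{1/2}$ for $x>0$. If $\zeta$ is a Cauchy variable of scale $1/2$, then $\phi(x)=\mathbb Ex^{\mathrm i\zeta}$. For positive vectors $x,y$ this gives

$$[\phi(x_iy_j)]\circ Y=\mathbb E\,\operatorname{Diag}(x)^{\mathrm i\zeta}\,Y\operatorname{Diag}(y)^{\mathrm i\zeta}.\tag{3.1}$$

Hence this Hadamard product has norm at most $\|Y\|$.

### 3.2 Reducing the Large Singular Values

**Proposition 3.1** *Let $p=\lceil(3/4+\varepsilon)\ln n\rceil$. There is a random $\Delta\in\mathcal V$, depending on $H$, with the following properties.*

1. *$\|\Delta\|=O(\sqrt p)$ and $\|\mathbb E\Delta\Delta^T\|+\|\mathbb E\Delta^T\Delta\|=O(n^{-1/2})$.*
2. *With probability $1-o(1)$,*

$$\|H\|\le2\sqrt{2p},\qquad\|H+\Delta\|\le(1+\varepsilon)\sqrt{2p},\qquad\|\Delta\|_P\le n^{-\varepsilon/4}.\tag{3.2}$$

**Proof.** Put $G=H/\sqrt{2p}$, $\delta=2n^{-3/4-\varepsilon}$ and $\beta=\delta n^{1/4}=2n^{-1/2-\varepsilon}$. Since $(2p-1)!!\le\sqrt2\,(2p)^p\exp(-p)$, Lemma 3.1 gives

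$$\mathbb E(GG^T)^p\preceq\delta I,\qquad\mathbb E(G^TG)^p\preceq\delta I.\tag{3.3}$$

In particular, $\mathbb E\|G\|^2\le(n\delta)^{1/p}=O(1)$ and $\Pr(\|G\|>2)\le n\delta4^{-p}=o(1)$.

*Step 1: thresholds.* Let $G=U\operatorname{Diag}(s)V^T$ be a singular value decomposition with all $s_k>0$. Let $R,R'$ project onto the left and right singular vectors with $s_k>1$. By (3.3), $\mathbb ER\preceq\delta I$ and $\mathbb ER'\preceq\delta I$.

Using the weights of Lemma 2.3, define the deterministic numbers

$$h_i=(n^{3/4}w_i)^{-1/(2p)}\in[1/2,2].$$

Split the rows with $h_i>1$ into the set $S$ where $R_{ii}>n^{-1/4}$ and the remaining set $S_0$. Then $\Pr(i\in S)\le\beta$. Put $t_i=1$ for $i\in S_0$, and $t_i=h_i$ otherwise. Primed symbols denote the corresponding objects for columns.

*Step 2: a matrix of norm almost one.* By (3.1), the matrix with entries $\phi(s_k/t_i)U_{ik}$ has norm at most one. Change its rows outside $S_0$ to obtain

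$$L_{ik}=\begin{cases}\phi(s_k)\,U_{ik},&i\in S_0,\\ \sqrt{s_k/h_i}\;U_{ik},&i\notin S_0.\end{cases}$$

Only entries with $s_k>h_i$ change. The squared Frobenius norm of the change is therefore at most $\sum_ih_i^{-2p}((GG^T)^p)_{ii}$. This has expectation at most $\delta n^{3/4}\sum w_i=o(1)$. Define $L'$ from $V$ in the same way, and put

$$\tilde G=[\phi(t_it'_j)]\circ(LL'^T).$$

By (3.1), $\|\tilde G\|\le1+\varepsilon$ with probability $1-o(1)$. We set

$$\Delta=\sqrt{2p}\,J(\tilde G-G)J\quad\text{if }\|G\|\le2,$$

and $\Delta=0$ otherwise. Since $G=JGJ$, the first two inequalities of (3.2) hold with probability $1-o(1)$.

*Step 3: six pieces.* For $r=1,2$ let $G_r=U\operatorname{Diag}\big(s_k(1-1/s_k)_+^r\big)V^T$. Let $D=\operatorname{Diag}(\min(1,1/t_i))$, and define

$$N(x,y)=\big[\min(1,1/(x_iy_j))-1\big]\circ G.$$

We use the identities $\phi(s)=\sqrt s\,(1-(1-1/s)_+)$ and $\phi(x)/\sqrt x=\min(1,1/x)$. They give

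$$\tilde G-G=N(t,t')-I_{S_0}G_1D'-DG_1I_{S_0'}+I_{S_0}G_2I_{S_0'}.\tag{3.4}$$

We call the last three terms the *spectral pieces*.

Off $S$, the number $t_i$ equals $\bar h_i:=\min(1,h_i)$. Put $N_1=N(h,\bar h')$, $N_2=N(\bar h,h')$ and $N_3=N(h,h')-N_1-N_2$. Since $N(\bar h,\bar h')=0$,

$$N(t,t')=I_SN_1+N_2I_{S'}+I_SN_3I_{S'}.\tag{3.5}$$

These are the three *entrywise pieces*. Each $N_r$ is a deterministic Hadamard multiple of $G$, so it is Gaussian. Its entries are at most $2|G_{ij}|$ in absolute value. They vanish unless $h_ih'_j>1$, that is, unless $w_iw'_j<n^{-3/2}$. By (3.1), $\|N_r\|=O(\|G\|)$, and $\mathbb E\|N_ry\|^2+\mathbb E\|N_r^Ty\|^2=O(1)$ for every fixed unit vector $y$.

*Step 4: factorization.* Set all six pieces to zero when $\|G\|>2$. We claim that each piece $Y$ then has the form

$$Y=F_1F_2^T,\qquad\|F_l\|=O(1),\qquad\mathbb EF_lF_l^T\preceq\tilde O(\beta)I\quad(l=1,2).\tag{3.6}$$

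For a centered Gaussian scalar $g$ and any event $\mathcal A$ of probability at most $\beta$, Hölder's inequality gives

$$\mathbb E[g^21_{\mathcal A}]\le\beta^{1-1/p}(\mathbb Eg^{2p})^{1/p}=\tilde O(\beta)\,\mathbb Eg^2.\tag{3.7}$$

For $I_SN_1$, take $F_1=I_S$ and $F_2=N_1^TI_S$, and apply (3.7) to each coordinate of $N_1y$. The piece $N_2I_{S'}$ is symmetric to this one. For $I_SN_3I_{S'}$, take $F_1=I_SN_3$ and $F_2=I_{S'}$, and use $F_1F_1^T\preceq\|N_3\|^2I_S$.

A spectral piece is $\pm D_1G_rD_2$, with diagonal $0\preceq D_l\preceq I$. Take $F_1=\pm D_1G_r$ and $F_2=D_2R'$. Off $S$, the matrix $D_1$ agrees with a deterministic coordinate projection $D_0$. Hence

$$F_1F_1^T\preceq4D_1RD_1\preceq8D_0RD_0+8I_S,$$

whose expectation is $\preceq16\beta I$. The same argument applies to $F_2$. This proves (3.6), which implies property 1.

*Step 5: the cost.* Let $Y$ be one of the pieces. By (2.5),

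$$\|JYJ\|_P^2=\sum_{ij}\Omega_{ij}(JYJ)_{ij}^2+n\sum_t\operatorname{trace}(A_tYB_tY^T).\tag{3.8}$$

Writing $|A_t|=(A_t^2)^{1/2}$, we have

$$|\operatorname{trace}(A_tYB_tY^T)|\le\operatorname{trace}(F_1^T|A_t|F_1)\,\operatorname{trace}(F_2^T|B_t|F_2).$$

By (3.6) and Cauchy–Schwarz, the square root of the absolute value of the second term in (3.8) has expectation $\tilde O(\sqrt n\beta)=\tilde O(n^{-\varepsilon})$.

For the first term, the entries of $Y-JYJ$ are bounded by $(\|Ye\|+\|Y^Te\|)/n$. By (3.6), their $\Omega$-weighted sum of squares has expectation $\tilde O(\beta)$. It remains to estimate $\mathbb E\sum\Omega_{ij}Y_{ij}^2$.

For an entrywise piece, (3.7) and Lemma 2.3 bound this by

$$\tilde O(\beta)\sum_{w_iw'_j\le n^{-3/2}}\Omega_{ij}\,\mathbb EG_{ij}^2=\tilde O(\beta\sqrt n)=\tilde O(n^{-\varepsilon}).$$

A spectral piece satisfies $Y_{ij}^2\le4R_{ii}R'_{jj}$ and vanishes unless $i\in S_0$ or $j\in S_0'$. Therefore $Y_{ij}^2\le4n^{-1/4}(R_{ii}+R'_{jj})$, and the expectation is $O(n^{3/4}\delta)=O(n^{-\varepsilon})$.

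Summing over the pieces gives $\mathbb E\|\Delta\|_P=\tilde O(n^{-\varepsilon/2})$. Markov's inequality completes the proof. □

### 3.3 From a Contraction to an Orthogonal Matrix

We now need a random orthogonal matrix with prescribed mean and controlled covariance. We apply the classical Möbius map of the matrix ball to a signed cycle.

**Lemma 3.2** *Let $Z$ be a $d\times d$ matrix with $\|Z\|\le1$ and $m:=\|Z\|_F^2/d\le1/4$. There is a random orthogonal matrix with mean $Z$ and covariance at most*

$$\mathcal C(Z):=\frac1d\Big[(I-Z^TZ)\otimes(I-ZZ^T)+\big(m+cm^2+c/d\big)I\Big]$$

*in the Löwner order, where $c$ is an absolute constant.*

**Proof.** By the singular value decomposition we may assume $Z=\operatorname{Diag}(z)$ with $0\le z_i\le1$. Put $D=(I-Z^2)^{1/2}$ and $\gamma=\prod z_i$. Then $\gamma\le m^{d/2}\le2^{-d}$.

Choose a uniformly random $d$-cycle $\pi$. For signs $\tau_1,\dots,\tau_d$ with product $\tau$, define $Oe_j=\tau_je_{\pi(j)}$. Then $(ZO)^d=\tau\gamma I$. We put

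$$U=Z-DO(I-ZO)^{-1}D=Z-\frac N{1-\tau\gamma},\qquad N=DO\sum_{r=0}^{d-1}(ZO)^rD.$$

Given $x$, let $y=(I-ZO)^{-1}Dx$. Then $Ux=Zx-DOy$ and $y=Dx+ZOy$. Thus $\|Ux\|^2+\|y\|^2=\|x\|^2+\|Oy\|^2$, so $U$ is orthogonal.

For $i=\pi^{r+1}(j)$ with $0\le r<d$,

$$N_{ij}=D_{ii}D_{jj}\prod_{l=0}^r\tau_{\pi^l(j)}\prod_{l=1}^rz_{\pi^l(j)}.\tag{3.9}$$

Give each sign vector the probability $2^{-d}(1-\tau\gamma)$. Let $\mathbb E_0$ denote expectation with uniform signs instead. Then $\mathbb EU=Z-\mathbb E_0N=Z$, and the covariance of $U$ is at most $(1-\gamma)^{-1}\mathbb E_0\operatorname{vec}(N)\operatorname{vec}(N)^T$.

Different off-diagonal entries in (3.9) carry the signs of different proper arcs of the cycle. Under $\mathbb E_0$ they are uncorrelated with each other and with the diagonal entries. By the arithmetic–geometric mean inequality, the diagonal entries have total second moment at most $d2^{1-d}$.

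For fixed $i\ne j$, the number $r$ is uniform on $\{0,\dots,d-2\}$. Given $r$, the intermediate indices form a uniform $r$-subset of the other $d-2$ indices. Maclaurin's inequality gives

$$\mathbb E_0N_{ij}^2\le\frac{D_{ii}^2D_{jj}^2}{d-1}\sum_{r\ge0}\Big(\frac{dm}{d-2}\Big)^r\le\frac1d\Big(D_{ii}^2D_{jj}^2+m+O(m^2+1/d)\Big).$$

The result follows. □

### 3.4 The Upper Bound

**Theorem 3.1** *Uniformly over all instances of order $n$ in trace form,*

$$\bar\mu-\mu_{R1}\le\Big(\frac32+o(1)\Big)\ln n\;(\bar\mu-\mu_{\mathcal L}).$$

**Proof.** Let $p$ be as in Proposition 3.1, and put $\eta=(1+(1+\varepsilon)\sqrt{2p})^{-1}$. We show that, for every $W$,

$$\min_{X\in\mathcal O\cap\mathcal E}f(X-E/n)\le\bar\mu-(1-o(1))\,\eta^2\,(\bar\mu-\mu(W)).\tag{3.10}$$

If $\mu(W)=\bar\mu$, this follows by averaging over the permutations. Otherwise we normalize $\bar\mu-\mu(W)=1$.

Let $\mathcal A$ be the event that (3.2) holds and $\|M+H+\Delta\|_F^2\le d/(4\eta^2)$. This squared norm has expectation $O(d)$, so $\Pr(\mathcal A)=1-o(1)$. Define

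$$Z=\eta\big(M+1_{\mathcal A}(H+\Delta)\big).$$

Every value of $Z$ satisfies the hypotheses of Lemma 3.2 on $e^\perp$. By (2.3), the minimum in (3.10) is at most

$$\mu(W)+\mathbb E\|Z-M\|_P^2+\langle P,\mathbb E\,\mathcal C(Z)\rangle.\tag{3.11}$$

Since $PH=0$ and $\|M\|_P\le1$,

$$\|Z-M\|_P^2\le\big((1-\eta)\|M\|_P+n^{-\varepsilon/4}\big)^2\le(1-\eta^2)\|M\|_P^2+o(\eta^2).$$

Next consider $Z/\eta-(M+H)=1_{\mathcal A}\Delta-1_{\mathcal A^c}H$. Its left and right second moments have norm $o(1)$. For the first term this is property 1 of Proposition 3.1. For the second, Lemma 3.1 and Cauchy–Schwarz give the bound $(3\Pr(\mathcal A^c))^{1/2}$. Hence, on $e^\perp$, both $\mathbb EZZ^T$ and $\mathbb EZ^TZ$ equal $\eta^2I$ up to an error of norm $o(\eta^2)$.

We also have $ZZ^T\preceq3\eta^2\big(I+1_{\mathcal A}(HH^T+\Delta\Delta^T)\big)$, and similarly for $Z^TZ$. Expand the Kronecker product of these two bounds. Apart from the factor $9\eta^4$, the terms containing $\Delta$ have expectation of norm $\tilde O(n^{-1/2})$. The others have bounded expectation, by Lemma 3.1 and

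$$2\,H^TH\otimes HH^T\preceq(H^TH)^2\otimes I+I\otimes(HH^T)^2.$$

Therefore $\mathbb E[Z^TZ\otimes ZZ^T]\preceq O(\eta^4)I$. Taking traces gives $\mathbb Em=\eta^2+o(\eta^2)$ and $\mathbb Em^2=O(\eta^4)$. Altogether,

$$\mathbb E\,\mathcal C(Z)\preceq\frac{1-\eta^2+o(\eta^2)}d\,I.$$

By (2.4), the expression (3.11) is at most $\mu(W)+1-\eta^2+o(\eta^2)$. This proves (3.10).

The $u_0$ term of (1.1) vanishes on $\mathcal E$, and $\mu(W)\le\mu_{R1}$. Taking the supremum over the multipliers gives $\bar\mu-\mu_{\mathcal L}\ge(1-o(1))\eta^2(\bar\mu-\mu_{R1})$. Finally, $\eta^{-2}\sim(1+\varepsilon)^2(3/2+2\varepsilon)\ln n$, and $\varepsilon$ is arbitrary. □

## 4 INSTANCES THAT ATTAIN THE BOUND

The objective will reward the length of a vector $x$ that is read from $X$. Penalties force about $n^{3/4}$ linear functions of $x$ to be close to Rayleigh quotients of $X$. Orthogonality bounds all of these quotients simultaneously, whereas the SDP can use a Gaussian $x$.

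### 4.1 Test Vectors

Let $k$ be the power of two in $[\ln^5n,2\ln^5n)$, and let $\mathbb F$ be the field with $k$ elements. Its additive characters are $\chi_\alpha:\mathbb F\to\{\pm1\}$ for $\alpha\in\mathbb F$, with $\chi_0=1$.

Consider maps $r_1,\dots,r_m:\mathbb F\to\mathbb Z_2^b$. A *test* is a vector $\sigma=(\psi(r_j(a)))_{a\in\mathbb F}$ with $|e^T\sigma|\le\varepsilon k$, where $j\le m$ and $\psi$ is a nontrivial character of $\mathbb Z_2^b$.

We use Kolmogorov's lower exponential bound [10, Lemma 8.1] in the following form. For each $\gamma>0$ there are $t_0,c_0>0$ such that a uniform sign vector $\sigma$ satisfies

$$\Pr(\sigma^Ty>t)\ge\exp(-(1+\gamma)t^2/2)$$

whenever $\|y\|=1$, $t\ge t_0$ and $t\|y\|_\infty\le c_0$.

**Lemma 4.1** *Fix $c\in(\varepsilon,1]$. Suppose $m\ge n^\varepsilon$ and $m(2^b-1)\ge n^c$. The maps $r_j$ can be chosen so that every $y\in\mathbb R^k$ with $\|y\|_\infty\le\|y\|/\ln n$ has a test $\sigma$ with*

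$$\sigma^Ty\ge\sqrt{2(c-\varepsilon)\ln n}\;\|y\|.$$

**Proof.** Choose all $r_j(a)$ independently and uniformly. Fix an admissible unit vector $y$, and put $t=\sqrt{2(c-\varepsilon)\ln n}+1$. By Kolmogorov's and Hoeffding's inequalities, a given pair $(j,\psi)$ yields a test with $\sigma^Ty>t$ with probability at least $n^{-c+\varepsilon/2}$.

For fixed $j$, the sign vectors belonging to different $\psi$ are pairwise independent. If $u$ is the expected number of successes for this $j$, the second moment inequality gives at least one success with probability at least $u/(1+u)$. Different $j$ are independent, so all of them fail with probability at most $\exp(-n^{\varepsilon/2}/2)$.

The admissible unit vectors contain a $k^{-1/2}$-net of size at most $(3\sqrt k)^k$. A union bound handles the net. Passing from the net to an arbitrary admissible unit vector changes $\sigma^Ty$ by at most one. □

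Now take $m=\lceil n^{1/2-\varepsilon}\rceil$, and choose $b$ so that $s:=k2^b\in(n^{1/4}/2,n^{1/4}]$. Fix maps from Lemma 4.1 with $c=3/4-2\varepsilon$. Put $T=(3/2-7\varepsilon)\ln n$.

A *point* is an element of $(\mathbb F\setminus0)\times\mathbb F$. There are $K=k(k-1)$ points. Each of the $k^2$ affine functions $\ell:\mathbb F\to\mathbb F$ defines a *line* $\{(\alpha,\ell(\alpha)):\alpha\ne0\}$. Every point lies on $k$ lines, and different lines share at most one point. Given signs $\theta_{\ell\alpha}$ and $x\in\mathbb R^K$, define $y^\ell(x)\in\mathbb R^k$ by

$$y^\ell_a(x)=\frac1k\sum_{\alpha\ne0}\chi_\alpha(a)\,\theta_{\ell\alpha}\,x_{(\alpha,\ell(\alpha))}.$$

**Lemma 4.2** *The signs can be chosen so that every $x\in[-1,1]^K$ satisfies*

$$\frac{\|x\|}{\sqrt K}\le\frac1{\sqrt T}\max\Big\{1,\ \max_{\ell,\ \text{tests }\sigma}|\sigma^Ty^\ell(x)|\Big\}.$$

**Proof.** Choose the signs at random. Fix $x\in\{\pm1\}^K$, and select one signed coordinate of each $y^\ell(x)$. There are at most $(4k)^{k^2}$ such choices, counting the choice of $x$. For each of them, $k$ times the sum of the selected coordinates is a sum of fewer than $k^3$ independent signs. Hoeffding's inequality and a union bound give signs for which

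$$k^{-2}\sum_\ell\|y^\ell(x)\|_\infty\le2\sqrt{\ln(4k)/k}=o(\ln^{-2}n).$$

By convexity this holds on the whole cube.

Parseval's identity gives $k^{-2}\sum_\ell\|y^\ell(x)\|^2=(1-1/k)\|x\|^2/K$. We may assume $\|x\|^2/K>1/T$. Then some $y=y^\ell(x)$ satisfies

$$\|y\|^2-\|y\|_\infty\ln n\ge(1-o(1))\|x\|^2/K>0.$$

Since $\|y\|\le1$, this implies $\|y\|_\infty\le\|y\|/\ln n$. Lemma 4.1 gives a test with $(\sigma^Ty)^2\ge(3/2-6\varepsilon)\|y\|^2\ln n\ge T\|x\|^2/K$. □

### 4.2 The Instance

We reserve disjoint sets of indices, called *cells*. Each cell supports one or more unit vectors, called *probes*.

- For each line $\ell$ and each $j\le m$ there is a *large cell*, a copy of the group $\mathbb F\times\mathbb Z_2^b$. Its *shifts* are $\gamma_a=(a,r_j(a))$ for $a\in\mathbb F$. Its probes are the functions $(a,r)\mapsto\chi_\alpha(a)/\sqrt s$ for $\alpha\ne0$.
- The triples $\nu=(\ell,j,\alpha)$ with $\alpha\neq0$ are called *nodes*, and $\nu^*$ denotes the probe belonging to $\nu$. Arrange the nodes in a binary tree of depth $O(\ln n)$ with root $o$.
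- Each node and each edge of the tree has a *register*. It consists of $K$ *small cells*, one for each point. A small cell has two indices and the probe $(1,-1)/\sqrt2$.

There are $\tilde O(n^{1/2-\varepsilon})$ nodes, and the cells use $\tilde O(n^{3/4-\varepsilon})\le n$ indices. The probes are orthonormal and orthogonal to $e$. Let $\Phi$ be the matrix that has them as columns.

For a vector $y$ indexed by probes, $y_\nu$ and $y_{\nu\nu'}$ denote its restrictions to a node register and an edge register. For $\nu=(\ell,j,\alpha)$, define the unit vector $v_\nu\in\mathbb R^K$ by $v_\nu^Tx=\theta_{\ell\alpha}x_{(\alpha,\ell(\alpha))}$. Put $\lambda=n^{\varepsilon/4}$, and let $\hat A$ be the symmetric matrix of the form

$$\omega(y)=-\frac{\|y_o\|^2}K+\lambda\sum_{\text{edges }\nu\nu'}\|y_{\nu\nu'}-y_\nu-y_{\nu'}\|^2+\lambda\sum_\nu(y_{\nu^*}-v_\nu^Ty_\nu)^2.$$

Let $\mathcal I_\nu$ consist of $\nu^*$ and the probes in the registers of $\nu$ and of its incident edges. Let $b_\nu$ be its indicator vector. We set

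$$A=\Phi\hat A\Phi^T,\qquad B=\Phi\Big(\sum_\nu b_\nu b_\nu^T\Big)\Phi^T.$$

The linear term discourages unwanted entries of $X$. A similar device appears in [11]. Let $\mathcal N_\nu$ consist of $\mathcal I_\nu$ and the probes in the registers of $o$ and of the neighbours of $\nu$. Its probes lie in distinct cells. Let $\mathcal F$ contain the following positions $(u,v)$:

1. those inside a large cell for which $u+v$ is not a shift;
2. those with $u$ in the cell of $i$ and $v$ in the cell of $i'$, where $i\in\mathcal N_\nu$, $i'\in\mathcal I_\nu$ and $i\ne i'$, for some node $\nu$.

Let $C$ equal $-3\lambda kK$ on $\mathcal F$ and zero elsewhere. With $Z=\Phi^TX\Phi$, the objective is

$$q(X)=\sum_\nu\omega(Zb_\nu)+6\lambda kK\sum_{\mathcal F}X_{uv}.\tag{4.1}$$

Each node accounts for $O(s^2)$ positions, so $|\mathcal F|=\tilde O(n^{1-\varepsilon})$. Also $Ae=Be=0$ and $|\operatorname{trace}A\cdot\operatorname{trace}B|=\tilde O(\lambda n^{1-2\varepsilon})$. Consequently

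$$\bar\mu=\frac{\operatorname{trace}A\cdot\operatorname{trace}B}{n-1}+\frac{6\lambda kK|\mathcal F|}n=O(n^{-\varepsilon/2}).\tag{4.2}$$

### 4.3 A Feasible Point for the Strongest Relaxation

**Lemma 4.3** *For this instance, $\mu_{R3}\le-1$.*

**Proof.** Let $x\in\mathbb R^K$ be a standard Gaussian vector. Define a block diagonal $X\in\mathcal E$ as follows.

- On a small cell for the point $\xi$, the diagonal entries are $(1+x_\xi)/2$ and the other two entries are $(1-x_\xi)/2$.
- On a large cell for the line $\ell$, put $X_{u,u+\gamma_a}=1/k+y^\ell_a(x)$, with zeros elsewhere.
- On the unused indices, $X$ is the identity.

Two entries belonging to the same line $\ell$, with shift indices $a,a'$, have expected product $k^{-2}\sum_\alpha\chi_\alpha(a+a')$. This is $1/k$ if $a=a'$ and zero otherwise. Entries of small cells for the same point behave in the same way, with $2$ in place of $k$. This gives $\mathbb EX_{uv}^2=\mathbb EX_{uv}$ and the gangster constraints. Together with $X\in\mathcal E$, these imply $\mathbb EXX^T=\mathbb EX^TX=I$.

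Any other two nonzero entries share at most one coordinate of $x$. Their expected product is a positive multiple of $1$ or of $1\pm1$. Thus $X$ is feasible for R3.

The matrix $X$ vanishes on $\mathcal F$, and every probe is an eigenvector of $X$. The eigenvalues form the vector $x$ on each register and equal $v_\nu^Tx$ at $\nu^*$. So all penalties in (4.1) vanish, and $\mathbb Eq(X)=-\mathbb E\|x\|^2/K=-1$. □

### 4.4 The Lagrangian Bound

**Lemma 4.4** *For this instance, $\mu_{\mathcal L}\ge-(1+\varepsilon)^3/T$.*

**Proof.** Take $u_0=0$ and $W=-2C$. The Lagrangian is then (4.1) with $X_{uv}^2$ in place of $X_{uv}$. Fix $X\in\mathcal O$.

In $\omega(Zb_\nu)$, keep only the penalties for the edges incident to $\nu$ and for the probe $\nu^*$. The other penalties are nonnegative. Let $\xi^2$, with $\xi\ge0$, be the sum of all the kept squares and of $6kK\sum_{\mathcal F}X_{uv}^2$. The Lagrangian is at least $\lambda\xi^2-g^2$, where

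$$g^2=\frac1K\sum_\nu\|(Zb_\nu)_o\|^2,\qquad g\ge0.$$

Let $z=\operatorname{diag}(Z)$, so $\|z\|_\infty\le1$, and put $x=z_o$. Let $h^\nu$ be the restriction of $Zb_\nu-z\circ b_\nu$ to $\mathcal N_\nu$.

Each $Z_{ii'}^2$ is at most the sum of the squares of $X$ over the corresponding pair of cells. Moreover $|\mathcal I_\nu|\le5K$, and each cell meets at most $k$ of the sets $\mathcal I_\nu$. By Cauchy–Schwarz,

$$\sum_\nu\|h^\nu\|^2\le5kK\sum_{\mathcal F}X_{uv}^2\le\xi^2.$$

It follows that

$$g\le(\|x\|+\xi)/\sqrt K.\tag{4.3}$$

The kept penalties now give $\|z_{\nu\nu'}-z_\nu\|=O(\xi)$ at both ends of every edge. They also give $|z_{\nu^*}-v_\nu^Tz_\nu|=O(\xi)$. Following the path from the root, we obtain

$$z_{\nu^*}=v_\nu^Tx+O(\xi\ln n)\qquad\text{for every node }\nu.\tag{4.4}$$

Fix a large cell $(\ell,j)$ and put $\bar y_a=s^{-1}\sum_uX_{u,u+\gamma_a}$. Let $\psi$ be any character of its group, extended by zero outside the cell. Applying Cauchy–Schwarz to the positions in $\mathcal F$, and using $\|X\|=1$, we get

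$$\Big|\frac{\psi^TX\psi}s-\sum_a\psi(\gamma_a)\bar y_a\Big|\le\xi,\qquad\Big|\frac{\psi^TX\psi}s\Big|\le1.\tag{4.5}$$

First apply (4.5) to the characters of $\mathbb F$. By (4.4) and Fourier inversion,

$$\bar y_a=\frac tk+y^\ell_a(x)+O(\xi\ln n),\qquad\text{where } t=e^T\bar y \text{ and } |t|\le1+\xi.$$

Then apply (4.5) to the characters of $\mathbb Z_2^b$. This gives $|\sigma^T\bar y|\le1+\xi$ for every test $\sigma$ that comes from $r_j$. Since $|e^T\sigma|\le\varepsilon k$, we conclude that

$$|\sigma^Ty^\ell(x)|\le1+\varepsilon+\tilde O(\xi).$$

This holds for all lines and all tests. Lemma 4.2 and (4.3) give $g\le(1+\varepsilon)/\sqrt T+\tilde O(\xi)$. Hence

$$g^2\le(1+\varepsilon)^3/T+\tilde O(\xi^2)\le(1+\varepsilon)^3/T+\lambda\xi^2.$$

□

**Theorem 4.1** *We have $\rho_3(n)\ge(3/2-o(1))\ln n$. Consequently $\rho_i(n)=(3/2+o(1))\ln n$ for $i=1,2,3$.*

**Proof.** By (4.2) and Lemmas 4.3 and 4.4, the instance satisfies

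$$\bar\mu-\mu_{R3}\ge1-o(1),\qquad\bar\mu-\mu_{\mathcal L}\le\frac{(1+\varepsilon)^3+o(1)}{(3/2-7\varepsilon)\ln n}.$$

Since $\varepsilon$ is arbitrary, the first statement follows. The second follows from Theorem 3.1 and $\rho_3\le\rho_2\le\rho_1$. □

### 4.5 A Comparison with General Quadratic Objectives

All four bounds make sense for an arbitrary quadratic polynomial $q$. Theorem 3.1 does not extend to that setting.

**Example 4.1** Apply Lemma 4.1 with $b=1$, $m=\lceil n^{1-\varepsilon}\rceil$ and $c=1-\varepsilon$. Put $T'=(2-4\varepsilon)\ln n$. Use one small cell for each $a\in\mathbb F$ and one for each test $\sigma$. Let $x_a$ and $z_\sigma$ be the Rayleigh quotients of $X$ at their probes, and put

$$q(X)=-\frac{\|x\|^2}k+\xi^2,\qquad\xi^2=\sum_\sigma\Big(z_\sigma-\frac{\sigma^Tx}{\sqrt k}\Big)^2.$$

At the barycenter the quotients are centered and uncorrelated, with variance $1/d$. So $\bar\mu=O(n^{-\varepsilon})$.

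Fill the cells as in Lemma 4.3, with a standard Gaussian $x$ and $z_\sigma=\sigma^Tx/\sqrt k$. All these variables have variance one, so the result is feasible for R3. Hence $\mu_{R3}\le-1$.

For orthogonal $X$ we have $\|x\|_\infty\le1$. Either $\|x\|^2/k\le1/T'$, or Lemma 4.1 applies to $x$. In both cases $\|x\|^2/k\le(1+\xi)^2/T'$. Thus

$$q(X)\ge\xi^2-(1+\xi)^2/T'\ge-1/(T'-1).$$

Taking zero multipliers in (1.1), we find $\bar\mu-\mu_{R3}\ge(2-4\varepsilon-o(1))\ln n\,(\bar\mu-\mu_{\mathcal L})$.

## 5 CONCLUDING REMARKS

Suppose we add to R1 every linear inequality that is valid for the lifted matrices of $\mathcal O\cap\mathcal E$. By the minimax theorem, the resulting bound is the supremum over $W$ of the left side of (3.10). So the factor in Theorem 3.1 limits every family of cuts derived from orthogonality and the assignment equations alone.

The upper bound also holds when the quadratic part is a sum of a fixed number of symmetric trace terms. Only the number of pairs in Lemma 2.2 changes.

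Our results are asymptotic and make no prediction at the sizes of standard test problems. The instances of Section 4 use a linear term, and we have not determined the worst case for $C=0$. We also leave open the worst case when multipliers for the gangster or nonnegativity constraints are added to (1.1).

## A Notation

| Symbol | Meaning |
|---|---|
| $\bar\mu$ | mean of $q$ over the permutation matrices |
| $\mu_{\mathcal L}$ | Lagrangian bound that keeps orthogonality, (1.1) |
| $\mu_{R1},\mu_{R2},\mu_{R3}$ | the SDP bounds of [18] |
| $\rho_i(n)$ | worst-case ratio, Section 1.1 |
| $J$, $\mathcal V$ | projection onto $e^\perp$; matrices with zero row and column sums |
| $M+H$ | Gaussian solution of the SDP with fixed $W$ |
| $P$, $\Omega$ | quadratic part of the Lagrangian, (2.2); its entrywise weights, (2.5) |
| $I_S$ | coordinate projection on $S$ |
| $\Phi$, $\mathcal F$ | matrix of probes; penalized positions |
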